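\documentclass[english]{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TV}{\operatorname{TV}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[A Sharp Averaging Principle for Pair-Based STDP]{On the Sharp Form of the
Averaging Principle for a Synapse with Pair-Based STDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
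We consider one synapse between a Poisson input neuron and an output neuron with a
linear, or rectified linear, activation function. Its weight follows a pair-based
rule of spike-timing dependent plasticity (STDP) with updates of order $\eps$.
Robert and Vignoud have shown that, on some time interval, the weight converges to
the solution of an averaged equation. We prove that, on every bounded interval, an
error of fixed size has probability at most $\exp(-ca_\eps)$. The speed $a_\eps$ is
$1/\eps$ for nearest neighbor pairings. For all-to-all pairings it is
$\sqrt{2\eps^{-1}\ln(1/\eps)\ln\ln(1/\eps)}$ at an excitatory synapse and
$\eps^{-1/2}\ln(1/\eps)$ at an inhibitory one. In these last two cases we obtain a
large deviation principle, with an explicit rate function, for trajectories that
stay away from $0$. When the weight starts in the basin of an attracting positive
fixed point, we identify in all three cases the exact logarithmic asymptotics of
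exit times. The averaging principle then holds uniformly on $[0,T_\eps]$ if and
only if $\ln T_\eps=o(a_\eps)$.
\end{abstract}

\maketitle

\section{Introduction}

A memory stored in synaptic weights has to survive the ongoing activity of the
neurons. With spike-timing dependent plasticity (STDP), this activity is itself a
cause of change, since a presynaptic and a postsynaptic spike that are close in
time modify the weight~\cite{BP}. Models differ in the pairs of spikes that they
count: all of them, or only nearest neighbors~\cite{MDG}.

Each update has a small size $\eps$, and the weight is usually replaced by the
solution of an averaged differential equation~\cite{KGH}. Robert and
Vignoud~\cite{RV} use this equation to classify the dynamics of a single synapse
and to find its stable fixed points. Their analysis rests on an averaging
principle, Theorem~1 of~\cite{RV}, proved in~\cite{RVa,RVs}: the weight converges
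in distribution to the averaged solution on an interval $[0,S_0)$, for some
$S_0\in(0,+\infty]$. This result is qualitative and concerns a fixed horizon. It
does not say how likely an error is, or how long a stable weight is retained.

Fluctuations of the weight are generally described by a Fokker--Planck
equation~\cite{vRBT,RLS}; see~\cite{SAKL} for a recent application to forgetting.
Perturbative corrections to this description are studied in~\cite{LF}.

For general slow-fast systems, large deviation principles with speed $1/\eps$ are
known, see~\cite{FW,Kifer,FGR,Popovic,KS}, and~\cite{FW,Kifer} deduce exit times
that are exponential in $1/\eps$. These works assume bounded coefficients, a
compact fast component or exponential Lyapunov conditions. In our setting, firing
rates and updates may both be unbounded.

Unbounded functionals can have large deviations with a smaller speed, caused by a
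single excursion~\cite{NT,BBLZ}. The result closest to our mechanism is due to
Chatterjee and Harel~\cite{CH}: an excess of close pairs in a Poisson process
comes from one dense cluster, at a speed of the form ``square root times
logarithm''. Rate functions that are sums of a concave function of the jumps go
back to Gantert~\cite{Gantert}. Exit by one big jump, for L\'evy noise with Weibull
tails, is analyzed in~\cite{IPW}. These works do not treat a noise which is driven
in return by the slow variable.

Here we determine the accuracy and the time of validity of the averaging principle
for the three pairing schemes and the two types of synapse of~\cite{RV}.
Theorem~\ref{th:global} gives $S_0=+\infty$ together with an exponential bound.
Theorem~\ref{th:ldp} gives the large deviations of positive trajectories for the
all-to-all scheme. Theorem~\ref{th:exit} gives the exact speed and constant for
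exit times around an attracting fixed point. Proofs are in the appendices.

\section{Theoretical analysis}

\subsection{Spike trains}

Neuron $1$ is presynaptic and neuron $2$ is postsynaptic. The spike train $\cN_1$
is a Poisson process with rate $\lambda>0$. If $\mathcal P$ is an independent
Poisson process with rate $1$ on $\R_+^2$ and $X$ is the membrane potential of
neuron~$2$, then
\[
\cN_2(\diff t)=\mathcal P\big((0,\beta(X(t-))],\diff t\big).
\]
The natural filtration is denoted by $(\cF_t)$. As in~\cite{RV}, for some $b>0$,
\begin{itemize}
\item $\beta(x)=\nu+bx$ with $\nu\ge0$, for an \emph{excitatory} synapse;
\item $\beta(x)=(\nu-bx)^+$ with $\nu>0$, for an \emph{inhibitory} synapse.
\end{itemize}

\subsection{Pairing schemes}

Let $\gamma_1,\gamma_2>0$, $B_1,B_2\in\R$ and
$\mathbf K=(K_{ij})\in\{0,1\}^{2\times2}$. On the timescale of the neurons, the
model is
\begin{equation}\label{eq:model}
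\begin{cases}
\diff X(t)=-X(t)\diff t+W(t-)^+\cN_1(\diff t),\\
\diff Z_i(t)=-\gamma_iZ_i(t)\diff t+B_i\cN_i(\diff t)
   -Z_i(t-)\sum_{j}K_{ij}\cN_j(\diff t),\quad i=1,2,\\
\diff W(t)=\eps Z_1(t-)\cN_2(\diff t)+\eps Z_2(t-)\cN_1(\diff t),
\end{cases}
\end{equation}
with a deterministic initial state $(x_0,z_1,z_2,w_0)\in\R_+\times\R^3$. The
positive part only matters once the weight has reached $0$, where the simulations
of~\cite{RV} are stopped. There is no explosion, because $X$ decreases between
presynaptic spikes. We call $(X,Z_1,Z_2)$ the \emph{fast state}, and we set
$B=\max(|B_1|,|B_2|)$.

The all-to-all scheme PA corresponds to $\mathbf K=0$. The nearest neighbor
symmetric scheme PNS corresponds to the identity matrix, and its reduced version
PNR to the matrix with all entries equal to $1$.

A \emph{pair of type $i$} consists of a spike $s$ of neuron $i$ and a spike $t>s$
of the other neuron. Its \emph{mass} is $e^{-\gamma_i(t-s)}$. It is \emph{active}
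if no neuron $j$ with $K_{ij}=1$ spikes in $(s,t)$. Apart from the contribution of
$z_1$ and $z_2$, Equation~\eqref{eq:model} says that each active pair of type $i$
adds $\eps B_i$ times its mass to $W$, at time $t$.

\subsection{The slow-fast system and its speeds}

Freeze the weight at $v\ge0$ in the first equation of~\eqref{eq:model}. The fast
state then has a unique invariant distribution $\Pi_v$
\cite[Proposition~1]{RV}. The averaged equation is
\begin{equation}\label{eq:ode}
\dot w(t)=f(w(t)),\quad w(0)=w_0,\qquad
f(v)=\E_{\Pi_v}\left[\lambda Z_2+\beta(X)Z_1\right],
\end{equation}
with $f(v)=f(0)$ for $v<0$. Its solution is to be compared with
$W_\eps(t)=W(t/\eps)$. For the frozen system started from the null fast state, we
also define the cumulated update
\[
U^v(t)=\int_{(0,t]}Z_1(s-)\cN_2(\diff s)+\int_{(0,t]}Z_2(s-)\cN_1(\diff s).
\]

\begin{definition}
Let $\ell=\ln(1/\eps)$. There are three regimes, each with a speed $a_\eps$.
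\begin{itemize}
\item[(L)] No row of $\mathbf K$ is null: $a_\eps=1/\eps$.
\item[(E)] Some row is null and the synapse is excitatory:
$a_\eps=\sqrt{2\ell\ln(\ell)/\eps}$.
\item[(I)] Some row is null and the synapse is inhibitory:
$a_\eps=\ell/\sqrt\eps$.
\end{itemize}
We denote by $\cI$ the set of indices of the null rows of $\mathbf K$, with the
index $1$ removed if the synapse is inhibitory.
\end{definition}

PNS and PNR are in regime (L). PA is in regime (E) with $\cI=\{1,2\}$, or in
regime (I) with $\cI=\{2\}$.

\section{Results}

\subsection{Averaging holds on every bounded interval, with an exponential bound}

\begin{theorem}[Averaging Principle]\label{th:global}
For every $\mathbf K$ and both types of synapse, Equation~\eqref{eq:ode} has a
unique solution on $\R_+$. For $T,\delta>0$ there is $c>0$ such that, for $\eps$
small enough,
\[
\P\Big(\sup_{t\le T}|W_\eps(t)-w(t)|>\delta\Big)\le e^{-ca_\eps},
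\]
uniformly over any given bounded set of initial states. In particular
$S_0=+\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:global}.

\subsection{Errors of the all-to-all scheme are jumps}

In regimes (E) and (I), the cost of a jump $y$ is defined by $\Psi(0)=0$ and, for
$y\ne0$,
\[
\Psi(y)=\inf\left\{\sqrt u:\ u>0,\ y=B_iu\text{ for some }i\in\cI\right\},
\]
with $\inf\emptyset=+\infty$. Let $\phi$ be a c\`adl\`ag function on $[0,T)$, with
the convention $\phi(0-)=w_0$. If its jumps are summable and
\[
\phi(t)=w_0+\int_0^tf(\phi(s))\diff s+\sum_{0\le s\le t}\Delta\phi(s),
\qquad\text{we set}\qquad I(\phi)=\sum_{0\le s<T}\Psi(\Delta\phi(s)).
\]
For all other elements of $L^1(0,T)$, we set $I(\phi)=+\infty$.

\begin{theorem}[Large Deviations]\label{th:ldp}
In regimes \textup{(E)} and \textup{(I)}, the function $I$ has compact level sets
in $L^1(0,T)$. If $0<\rho<w_0$, $F$ is closed and $O$ is open in $L^1(0,T)$, then
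\begin{align*}
\limsup_{\eps\to0}\frac1{a_\eps}\ln\P\Big(W_\eps\in F,\ \inf_{[0,T]}W_\eps\ge\rho\Big)
&\le-\inf\{I(\phi):\phi\in F,\ \inf\phi\ge\rho\},\\
\liminf_{\eps\to0}\frac1{a_\eps}\ln\P\Big(W_\eps\in O,\ \inf_{[0,T]}W_\eps>\rho\Big)
&\ge-\inf\{I(\phi):\phi\in O,\ \inf\phi>\rho\}.
\end{align*}
\end{theorem}

For PA at an excitatory synapse, it is shown in~\cite{RV} that $f(v)=A_0+A_1v$ on
$\R_+$, where
\[
A_0=\nu\lambda\Big(\frac{B_1}{\gamma_1}+\frac{B_2}{\gamma_2}\Big),\qquad
A_1=b\lambda^2\Big(\frac{B_1}{\gamma_1}+\frac{B_2}{\gamma_2}
+\frac{B_1}{\lambda(1+\gamma_1)}\Big).
\]
The best exponent in Theorem~\ref{th:global} is then explicit.

\begin{corollary}\label{cor:tail}
For PA at an excitatory synapse, if $B>0$ and $0<\delta<\min_{[0,T]}w$, then
\[
\lim_{\eps\to0}\frac1{a_\eps}\ln\P\Big(\sup_{t\le T}|W_\eps(t)-w(t)|>\delta\Big)
=-\sqrt{\delta e^{-A_1^+T}/B}.
\]
\end{corollary}

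Both statements are proved in Appendix~\ref{app:ldp}.

\medskip
\noindent{\bf Discussion}.
The speeds have the following informal explanation. A burst of $k$ presynaptic and
$m$ postsynaptic spikes creates $km$ pairs, so it moves the weight when $km$ is of
order $1/\eps$. At an inhibitory synapse its cost is $k\ln k+m\ln m$, and the
postsynaptic spikes have to come first. At an excitatory synapse the presynaptic
spikes raise the output rate, and the cost drops to $k\ln k+m\ln(m/k)$. The best
ratio $m/k$ is then of order $\ell/\ln\ell$, which produces the iterated
logarithm. With nearest neighbor schemes, a burst creates at most $k+m$ active
pairs and brings no such gain.

\subsection{The pairing scheme sets the lifetime of a stable weight}

We now assume that~\eqref{eq:ode} has an attracting fixed point $w_*$:
\begin{equation}\tag{S}\label{S}
0\le w_-<w_*<w_+<+\infty,\qquad f>0\text{ on }[w_-,w_*),\qquad
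f<0\text{ on }(w_*,w_+].
\end{equation}
Under $\Pi_v$ the variable $Z_i$ has the sign of $B_i$, so \eqref{S} implies
$B_1B_2<0$. Parameters leading to such fixed points are described in~\cite{RV}.

\begin{proposition}\label{prop:Lambda}
In regime \textup{(L)}, the functions
$\Lambda_n(v,\theta)=n^{-1}\ln\E\exp(\theta U^v(n))$ converge, locally uniformly on
$\R_+\times\R$, to a continuous function $\Lambda$. Under~\eqref{S}, for
$v\in[w_-,w_+]\setminus\{w_*\}$, the function $\Lambda(v,\cdot)$ has a unique
nonzero root $\vartheta(v)$. The function $\vartheta$ is continuous and bounded,
and it has the sign of $v-w_*$.
\end{proposition}

We define $V(v)=\int_{w_*}^v\vartheta(y)\diff y$ in regime (L), and
$V(v)=\Psi(v-w_*)$ in the other regimes. See Table~\ref{table}.

\begin{theorem}[Exit Times]\label{th:exit}
Assume~\eqref{S}, and that the regime is \textup{(L)} or $\cI\ne\emptyset$. Let
$\tau_\eps=\inf\{t:W_\eps(t)\notin(w_-,w_+)\}$. If $w_0\in(w_-,w_+)$, then
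\[
\lim_{\eps\to0}\frac{\ln\tau_\eps}{a_\eps}=\min\big(V(w_-),V(w_+)\big)\in(0,+\infty)
\]
in probability, uniformly over compact sets of such initial states.
\end{theorem}

\begin{corollary}[Time of Validity of Averaging]\label{cor:horizon}
Under the assumptions of Theorem~\ref{th:exit}, let $T_\eps\ge1$ be deterministic.
Then $\sup_{t\le T_\eps}|W_\eps(t)-w(t)|$ converges to $0$ in probability if and
only if $\ln T_\eps=o(a_\eps)$.
\end{corollary}

\begin{corollary}[Pruning Time]\label{cor:pruning}
For PA, assume that $w_0,w_*>0$, that $f>0$ on $[0,w_*)$ and that $f<0$ on
$(w_*,+\infty)$. Let $\tau^0_\eps=\inf\{t:W_\eps(t)\le0\}$. In probability,
\begin{align*}
\ln\tau_\eps^0&\sim\sqrt{\frac{2w_*}{|B_1|\eps}\ln\frac1\eps\,\ln\ln\frac1\eps}
&&\text{at an excitatory synapse,}\\
\ln\tau_\eps^0&\sim\sqrt{\frac{w_*}{|B_2|\eps}}\,\ln\frac1\eps
&&\text{at an inhibitory synapse with }B_2<0.
\end{align*}
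\end{corollary}

In the excitatory case, the assumption on $f$ means that $A_1<0<A_0$, and then
$w_*=-A_0/A_1$. The proofs are in Appendices~\ref{app:Lambda}--\ref{app:cor}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.6}
\centering
\begin{tabular}{lll}
Scheme & $a_\eps$ & $V(v)$\\ \hline
PA, excitatory & $\sqrt{2\ell\ln(\ell)/\eps}$
 & $\sqrt{(v-w_*)/B_i}$, with $B_i(v-w_*)\ge0$\\
PA, inhibitory & $\ell/\sqrt\eps$
 & $\sqrt{(v-w_*)/B_2}$ if $B_2(v-w_*)\ge0$, else $+\infty$\\
PNS, PNR & $1/\eps$ & $\int_{w_*}^v\vartheta(y)\diff y$\\ \hline
\end{tabular}
\medskip
\caption{Speeds and exit costs under Assumption~\eqref{S}}\label{table}
\end{table}

\noindent{\bf Discussion}.
A non-degenerate diffusion with variance of order $\eps$ has exit times whose
logarithm is of order $1/\eps$~\cite{FW}. This is the right order for PNS and PNR,
and it is far too large for PA. For PA the exit cost depends only on the distance
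to be covered and on one amplitude of the STDP curve. At this order, a stronger
restoring drift does not protect the weight.

\section{Conclusion}

For the six models of~\cite{RV}, the averaged equation is accurate on every bounded
time interval. In the basin of an attracting positive fixed point, it remains
accurate exactly up to the horizons $\exp(o(a_\eps))$. Two pairing schemes with
similar averaged dynamics can therefore retain a weight for very different times.

Two questions are left open. For an inhibitory synapse, the three matrices
$\mathbf K$ whose only null row is the first one have $\cI=\emptyset$.
Theorem~\ref{th:global} applies to them, but we have not determined their exact
speed. In regime (L), we have obtained exit times but not a large deviation
principle for trajectories.

\appendix

\section{Slow-fast estimates}\label{app:estimates}

We set $\gamma=\frac12\min(1,\gamma_1,\gamma_2)$. A pair $(s,t)$ is said to
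\emph{span} the points of $[s,t]$. Whether it is active depends only on the spike
trains in $[s,t]$. All statements involving $\eps$ are for $\eps$ small enough.

\subsection{The averaged drift}

\begin{lemma}\label{lem:drift}
For $R>0$ there is $C$ such that, for $v,v'\in[0,R]$ and $t\ge0$,
\[
|\E U^v(t)-tf(v')|\le C(1+t|v-v'|).
\]
The function $f$ is locally Lipschitz and has at most linear growth.
\end{lemma}

\begin{proof}
Extend $\cN_1$ and $\mathcal P$ to negative times, and let
$S(t)=\int_{(-\infty,t]}e^{-(t-s)}\cN_1(\diff s)$. Take $v'S$ as membrane potential
and define $Z_1$ and $Z_2$ from the whole past. This is a stationary solution of
the frozen equations, so its marginal is $\Pi_{v'}$, and its cumulated update on
$(0,t]$ has mean $tf(v')$. Bounding $|Z_i|$ by its value for $\mathbf K=0$ gives the
linear growth of $f$.

Construct $U^v$ with the same Poisson processes. Both postsynaptic trains are
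contained in the train with intensity $\nu+bRS$. Let $\Gamma(s)$ be the sum of
$e^{-\gamma|s-s'|}$ over the points $s'$ of this last train and of $\cN_1$. The
process $(S,\Gamma)$ is stationary and has moments of all orders. The pairs that
span $s$ have total mass at most $\Gamma(s)^2$.

Given $\cN_1$, the symmetric difference of the two postsynaptic trains on
$(0,+\infty)$ is a Poisson process with intensity at most
$d(s)=b|v-v'|S(s)+bRS(0)e^{-s}$. A pair that ends in $(0,t]$ and is counted by only
one of the two systems spans $0$ or a point of this process. By Mecke's formula,
\[
|\E U^v(t)-tf(v')|\le B\,\E\big[\Gamma(0)^2\big]
+B\int_0^t\E\big[(\Gamma(s)+1)^2d(s)\big]\diff s ,
\]
which gives the bound. Applying it to $(v,v)$ and to $(v,v')$ and letting
$t\to\infty$, we get the Lipschitz property.
\end{proof}

\subsection{Dominating spike trains}

Fix $R,T>0$ and a $1$-Lipschitz map $\pi:\R\to[0,R]$. The \emph{clipped system}
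is~\eqref{eq:model} with $W(t-)^+$ replaced by $\pi(W(t-))$. If $\pi$ is the
projection on $[\rho,R]$, it coincides with~\eqref{eq:model} up to and including
the exit time of $W$ from $[\rho,R]$, or from $(-\infty,R]$ when $\rho=0$. If $\pi$
is constant, it is the frozen system.

Until the end of Appendix~\ref{app:dec}, we study the clipped system on a
\emph{window} $(t_0,t_0+n]$, where $t_0\ge0$ is deterministic and
$n=\lceil T/\eps\rceil$. Only pairs that end in the window are considered. The
supremum norm and the total variation on $[t_0,t_0+n]$ are denoted by $\|\cdot\|$
and $\TV$. An event is \emph{negligible} if, for every $\kappa$, its probability is
at most $e^{-\kappa a_\eps}$ for small $\eps$.

All estimates are uniform in $t_0$, $w_0$ and $\pi$, and over bounded sets of
initial fast states. The constants $C$ do not depend on $\eps$, or on the integers
$L$ and $J$ used below.

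Let $\bar b=b$ in the excitatory case and $\bar b=0$ otherwise. Define
\[
\bar X(t)=x_0e^{-t}+R\int_{(0,t]}e^{-(t-s)}\cN_1(\diff s),\qquad
\bar\cN_2(\diff t)=\mathcal P\big((0,\nu+\bar b\bar X(t-)],\diff t\big),
\]
so that $\cN_2\le\bar\cN_2$. For $1\le k\le n$, \emph{cell} $k$ is the interval
$(t_0+k-1,t_0+k]$ and $g_k$ is its indicator function. Cell $0$ is $(0,t_0]$, and
$g_0(s)=e^{-\gamma(t_0-s)}\ind{0<s\le t_0}$. For an integer $L\ge0$, we set
\[
c_k^1=\cN_1(g_k),\quad c_k^2=\bar\cN_2(g_k),\quad c_k=c_k^1+c_k^2,\quad
H_L=\sum_{k=0}^nc_k\ind{c_k>L}.
\]
For $A\subset\{0,\dots,n\}$, we write $c^i(A)=\sum_{k\in A}c^i_k$.

\begin{lemma}\label{lem:laplace}
For $\theta_1,\theta_2,\theta\ge0$,
\begin{align}
\ln\E e^{\theta_1c^1(A)+\theta_2c^2(A)}
&\le C|A|\left(e^{\theta_2}+\exp\big(\theta_1+\bar bRe^{\theta_2}\big)\right),
\label{eq:laplace}\\
\ln\E e^{\theta H_L}&\le C_\theta\,ne^{-L}.\label{eq:HL}
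\end{align}
\end{lemma}

\begin{proof}
Let $g=\sum_{k\in A}g_k$ and $\tilde g(s)=\int_s^\infty e^{-(t-s)}g(t)\diff t$. Both
functions take values in $[0,1]$ and have integral at most $|A|/\gamma$. Since
$e^{\theta y}-1\le ye^\theta$ for $y\in[0,1]$,
\[
\ln\E\big(e^{\theta_2\bar\cN_2(g)}\mid\cN_1\big)
\le e^{\theta_2}\int g(t)(\nu+\bar b\bar X(t))\diff t
\le C|A|e^{\theta_2}+\bar bRe^{\theta_2}\cN_1(\tilde g).
\]
With $\Theta=\theta_1+\bar bRe^{\theta_2}$, the same inequality gives
$\ln\E\exp(\Theta\cN_1(g\vee\tilde g))\le2\lambda e^\Theta|A|/\gamma$. This
proves~\eqref{eq:laplace}.

Next, $e^{\theta H_L}\le\prod_k\big(1+e^{(\theta+1)c_k-L}\big)$. Expand the product
and apply~\eqref{eq:laplace} to each term. The expectation is at most
$(1+C'_\theta e^{-L})^{n+1}$, which gives~\eqref{eq:HL}.
\end{proof}

We will use three consequences of this lemma.

First, the fast state at time $t_0$ is bounded by $C(1+c_0)$. It is therefore
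tight, uniformly in $t_0$ and $\eps$.

Second, let $\eta,\kappa>0$. By Markov's inequality and~\eqref{eq:HL}, used with
$\theta=(\kappa+1)/\eta$ and with $\theta=1$, there are $L=L(\eta,\kappa)\ge1$ and
$M_\kappa$ such that
\begin{equation}\label{eq:Hsmall}
\P(\eps H_L>\eta)\le e^{-\kappa/\eps},\qquad
\P(\eps H_0>M_\kappa)\le e^{-\kappa/\eps}.
\end{equation}

Third, set $r=\ell^2/\sqrt\eps$, $L'=\lceil2\ell\rceil$,
$L^*=\ell^{-3}/\sqrt\eps$ and
\[
\cG=\left\{H_j\le C_1ne^{-j}+r\text{ for all integers }0\le j\le L'\right\}.
\]
Then $\P(\cG^c)\le(L'+1)e^{-r}$, so $\cG^c$ is negligible in regimes (E) and (I).
Call cell $k$ \emph{huge} if $c_k>L^*$. On $\cG$,
\begin{equation}\label{eq:G}
H_{L^*}\le H_{L'}\le2r,\qquad\max_kc_k\le2r,\qquad
\#\{\text{huge cells}\}\le2\ell^5,
\end{equation}
where $H_{L^*}$ is defined by the same formula as $H_L$.

\subsection{Counting pairs}

Given $L$, cell $k$ is \emph{heavy} if $c_k>L$. A pair made of points of $\cN_1$
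and $\bar\cN_2$ is \emph{light} if neither of its spikes is in a heavy cell. It is
a \emph{burst pair} if both spikes are in huge cells. The remaining pairs are
\emph{intermediate}.

\begin{lemma}\label{lem:pairs}
\leavevmode
\begin{enumerate}
\item[(i)] The light pairs that span a given point of $[t_0,t_0+n]$, or that end
in a given cell, have total mass at most $CL^2$.
\item[(ii)] Assume that row $i$ of $\mathbf K$ is not null. For any postsynaptic
train contained in $\bar\cN_2$, the active pairs of type $i$ that are not light
have total mass at most $CH_L$.
\item[(iii)] On $\cG$, the total mass of all pairs is at most $C\ell^4/\eps$. For
fixed $L\ge1$, that of the intermediate pairs is at most
$(CLe^{-L}+o(1))/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pair $(s,t)$ with $s$ in cell $j$ and $t$ in cell $k$ has mass at most
$g_j(s)e^{-\gamma(k-j-1)^+}$. The pairs from cell $j$ to cell $k$ thus have total
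mass at most $c_jc_ke^{-\gamma(k-j-1)^+}$. Summing geometric series gives (i).

For (ii), suppose first that $K_{ii}=1$. Each spike ends at most one active pair of
type $i$, so the pairs that end in heavy cells have mass at most $H_L$. Any other
pair to be counted starts in a heavy cell $j$ and ends in a later cell which is not
heavy. It must start at the last spike of neuron $i$ in cell $j$. For a given $j$,
these pairs have mass at most $CL\le Cc_j$.

Suppose now that the other entry of row $i$ is $1$. Each spike starts at most one
active pair of type $i$, so the pairs that start in heavy cells have mass at most
$H_L$. Any other pair to be counted ends in a heavy cell $k$, at the first spike of
the other neuron in this cell. For a given $k$, these pairs have mass at most
$CL\le Cc_k$.

For (iii), the total mass is at most
$C\sum_kc_k^2\le C\big((n+1)L'^2+H_{L'}^2\big)$, and~\eqref{eq:G} applies. The cells
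of an intermediate pair satisfy $c_j\vee c_k>L$ and $c_j\wedge c_k\le L^*$. The mass
of these pairs is therefore at most
\[
C\sum_kc_k(c_k\wedge L^*)\ind{c_k>L}
\le C\Big(LH_L+\sum_{j=L}^{L'-1}H_j+L^*H_{L'}\Big).
\]
We conclude with the definition of $\cG$, since $\eps L^*r=1/\ell$.
\end{proof}

The initial values $z_1$ and $z_2$ contribute at most
$C\eps\max_kc_k\le C\eps(L+H_L)$ to $\TV(W)$. In regime (L), (ii) with $L=0$ thus
gives $\TV(W)\le C\eps H_0$. Together with~\eqref{eq:Hsmall} and (iii), this shows
that, in all regimes,
\begin{equation}\label{eq:TV}
\{\TV(W)>C\ell^4\}\text{ is negligible.}
\end{equation}

\subsection{Freezing the weight on blocks}

The next step is a version of Khasminskii's discretization~\cite{Khas}. Fix an
integer $J\ge1$ and set $t_m=t_0+mJ$. On the \emph{block} $(t_m,t_{m+1}]$, run the
system frozen at $\pi(W(t_m))$, started from the null fast state and driven by
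$\cN_1$ and $\mathcal P$. Concatenating the blocks, we obtain a potential $\hat X$,
a postsynaptic train $\hat\cN_2\le\bar\cN_2$, and a cumulated update $\hat U$ with
$\hat U(t_0)=0$. Given $\cF_{t_m}$, the increment
\[
\xi_m=\hat U(t_{m+1})-\hat U(t_m)
\]
is distributed as $U^v(J)$ with $v=\pi(W(t_m))$.

A \emph{defect} is one of the instants $t_m$, or a point of the window that belongs
to exactly one of $\cN_2$ and $\hat\cN_2$. Let $D$ be the number of defects in
$[t_0,t_0+n]$. A pair that contributes to only one of $W$ and $\hat U$ spans a
defect. By Lemma~\ref{lem:pairs}(i),
\begin{equation}\label{eq:light}
\text{the light pairs counted by only one of $W$, $\hat U$ have mass at most }CL^2D.
\end{equation}

\begin{lemma}\label{lem:defects}
For $\eta,\kappa>0$ and every fixed $J$ large enough,
$\P(\eps D>\eta)\le e^{-\kappa a_\eps}$.
\end{lemma}

\begin{proof}
There are at most $n/J+1$ instants $t_m$. The other defects, $D'$ in number, form a
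point process with intensity at most $b|X-\hat X|(t-)$. Let $Y$ be the integral of
$b|X-\hat X|$ over the window. A presynaptic spike $s\in(t_m,t_{m+1}]$ contributes
to $Y/b$ at most
\[
|\pi(W(s-))-\pi(W(t_m))|+Re^{-(t_{m+1}-s)}\le2R,
\]
and the past contributes at most $X(t_0)\le x_0+Rc_0$. Use the bound $2R$ in heavy
cells, and note that each other cell has at most $L$ spikes. For $L\ge1$, we get
\[
Y\le C\big(L+H_L+LJ\,\TV(W)+Ln/J\big).
\]
Let $\theta=2(\kappa+2)/\eta$. Choose $L$ by~\eqref{eq:Hsmall}, then $J$ large, and
use~\eqref{eq:TV}. This gives $\P(\eps Y>e^{-\theta})\le e^{-(\kappa+1)a_\eps}$. The
exponential supermartingale of a point process yields
$\E\exp(\theta D'-e^\theta Y)\le1$. Hence
$\P(\eps D'>\eta/2,\ \eps Y\le e^{-\theta})\le e^{-(\kappa+1)/\eps}$, and the lemma
follows.
\end{proof}

\begin{lemma}\label{lem:L}
Assume regime \textup{(L)}. Let $\eta,\kappa>0$, let $p$ be bounded and uniformly
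continuous on $\R$, and let $G$ be a primitive of $p$. For every fixed $J$ large
enough, the following holds outside an event of probability $e^{-\kappa/\eps}$.
We have $\TV(W-\eps\hat U)\le\eta$, the variation of $W$ on each block is at most
$\eta$, and, for all $t_0\le s\le t\le t_0+n$,
\begin{equation}\label{eq:chain}
\Big|G(W(t))-G(W(s))-\eps\sum_{m:\,s\le t_m,\,t_{m+1}\le t}p(W(t_m))\xi_m\Big|\le\eta .
\end{equation}
If $s>t_0$, one may replace $W(s)$ by $W(s-)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pairs} and~\eqref{eq:light},
$\TV(W-\eps\hat U)\le C\eps(L+H_L+L^2D)$, and the variation of $W$ on a block is at
most $C\eps(L^2J+H_L)$. Choose $L$ by~\eqref{eq:Hsmall} and then $J$ by
Lemma~\ref{lem:defects}. With the required probability, both quantities are smaller
than a prescribed $\eta'>0$, and $\TV(W)\le CM_{\kappa+1}$. If $\omega$ is the
modulus of continuity of $p$, the left-hand side of~\eqref{eq:chain} is then at
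most $CM_{\kappa+1}\omega(\eta')+4\eta'\sup|p|$, in both versions. It remains to
take $\eta'$ small.
\end{proof}

\subsection{Separating the bursts from the drift}\label{app:dec}

\begin{proposition}\label{prop:dec}
On the window, one can write
\begin{equation}\label{eq:dec}
W(t)=W(t_0)+\eps\int_{t_0}^tf(\pi(W(s)))\diff s+B_1Q_1(t)+B_2Q_2(t)+\cE(t),
\end{equation}
with the following properties, for all $\eta,x>0$.
\begin{enumerate}
\item[(a)] In regime \textup{(L)}, $Q_1=Q_2=0$ and
$\P(\|\cE\|>\eta)\le e^{-c/\eps}$ for some $c=c(\eta)>0$.
\item[(b)] In regimes \textup{(E)} and \textup{(I)}, the event $\{\|\cE\|>\eta\}$
is negligible. The processes $Q_i$ start from $0$ and are non-decreasing. They
increase only on finitely many disjoint intervals $\Sigma_k$, whose total length is
at most $2\ell^7$ on $\cG$. If $u_k$ is the increase of $Q_1+Q_2$ on $\Sigma_k$,
then
\begin{equation}\label{eq:cost}
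\P\big(\|Q_1+Q_2\|\ge x^2\big)\le\P\Big(\sum_k\sqrt{u_k}\ge x\Big)
\le e^{-(x+o(1))a_\eps}.
\end{equation}
\item[(c)] If moreover $\pi\ge\rho$ for a fixed $\rho>0$, and $i\notin\cI$, then
$\{\|Q_i\|>\eta\}$ is negligible.
\end{enumerate}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:drift} gives, for $t$ in the window,
\begin{equation}\label{eq:riemann}
\eps\Big|\sum_{t_{m+1}\le t}\E(\xi_m\mid\cF_{t_m})-\int_{t_0}^tf(\pi(W(s)))\diff s\Big|
\le\frac CJ+C\eps J(1+\TV(W)).
\end{equation}

\emph{Regime} (L). Take $J$ large. By Lemma~\ref{lem:L}, \eqref{eq:TV}
and~\eqref{eq:riemann}, it is enough to bound the martingale
$\eps\sum_m(\xi_m-\E(\xi_m\mid\cF_{t_m}))$. In this regime $|U^v(J)|$ is at most $C$
times the number of spikes in $(0,J]$. By~\eqref{eq:laplace}, the conditional
exponential moments of the $\xi_m$ are uniformly bounded. Chernoff's bound and
Doob's inequality give (a).

\emph{Cost of the bursts.} Consider regimes (E) and (I). Split the set $A$ of huge
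cells into clusters $A_k$, two consecutive huge cells being in the same cluster
when their indices differ by at most $\ell^2$. Let $\Sigma_k$ be the convex hull of
the cells of $A_k$, intersected with the window. The bound on the total length
follows from~\eqref{eq:G}.

Let $Q_i(t)$ be $\eps$ times the mass of the active burst pairs of type $i$ that
end in $(t_0,t]$ and have both spikes in the same cluster. Relation~\eqref{eq:dec}
then defines $\cE$, which depends neither on $L$ nor on $J$. For
$\theta_1,\theta_2>0$,
\[
\sum_k\sqrt{u_k}\le\sum_k\sqrt{\eps c^1(A_k)c^2(A_k)}
\le\frac{\theta_1c^1(A)+\theta_2c^2(A)}{2\sqrt{\theta_1\theta_2/\eps}}.
\]
We choose
\begin{align*}
&\theta_1=\frac\ell2-\frac{\ell}{\ln\ell}-5\ln\ell,\qquad
\theta_2=\ln\frac{\ell}{bR\ln\ell}&&\text{in regime (E)},\\
&\theta_1=\theta_2=\frac\ell2-5\ln\ell&&\text{in regime (I)}.
\end{align*}
In both cases $2\sqrt{\theta_1\theta_2/\eps}\sim a_\eps$. For a deterministic set of
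at most $2\ell^5$ cells, the right-hand side of~\eqref{eq:laplace} is at most
$C/\sqrt\eps=o(a_\eps)$. There are at most $(n+2)^{2\ell^5}=e^{o(a_\eps)}$ such sets,
and $A$ is one of them on $\cG$. Markov's inequality and a union bound
give~\eqref{eq:cost}.

\emph{The remainder.} Fix $L,J\ge1$ and work on $\cG$. The burst pairs that join
two clusters have mass at most $4r^2e^{-\gamma(\ell^2-1)}=o(1)$, and $z_1,z_2$
contribute $o(1)$ to $W$. Let $\hat U^L$ and $\xi_m^L$ be the contributions of the
light pairs to $\hat U$ and $\xi_m$. By Lemma~\ref{lem:pairs}(iii)
and~\eqref{eq:light},
\[
\big\|W-W(t_0)-B_1Q_1-B_2Q_2-\eps\hat U^L\big\|\le CLe^{-L}+C\eps L^2D+o(1).
\]
Let $\xi_m'$ be the projection of $\xi_m$ on $[-\ell,\ell]$, and note that
$|\xi_m^L|\le CL^2J\le\ell$. If block $m$ has no huge cell, then
$|\xi_m'-\xi_m^L|$ is at most $B$ times the mass of the intermediate pairs of this
block. There are at most $2\ell^5$ other blocks, and for them
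$|\xi_m'-\xi_m^L|\le2\ell$. Moreover
\[
|\E(\xi_m-\xi_m'\mid\cF_{t_m})|\le\sup_{v\le R}\E\big[U^v(J)^2\big]/\ell=o(1).
\]
An incomplete block contributes at most $CL^2J$ to $\hat U^L$.
With~\eqref{eq:riemann}, we obtain
\[
\|\cE\|\le C\Big(Le^{-L}+\eps L^2D+\frac1J\Big)
+\eps\max_{j\le n/J}\Big|\sum_{m<j}\big(\xi_m'-\E(\xi_m'\mid\cF_{t_m})\big)\Big|+o(1).
\]
By Azuma's inequality, the martingale term exceeds $\eta/2$ with probability at
most $2\exp(-c/(\eps\ell^2))$, which is negligible. Given $\kappa$, choose $L$ large
and then $J$ by Lemma~\ref{lem:defects}. This proves (b).

\emph{Excluded directions.} We work on $\cG$. If row $i$ is not null,
Lemma~\ref{lem:pairs}(ii) with $L=L'$ gives $\|Q_i\|\le C\eps r\to0$. The remaining
case is $i=1$ at an inhibitory synapse. At a postsynaptic spike $t$ we have
$X(t-)<\nu/b$. Hence $\sum_se^{-(t-s)}\le\nu/(b\rho)$, the sum being over the
presynaptic spikes $s<t$. Since $\gamma+\gamma(1-\gamma)\le\gamma_1$, H\"older's
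inequality gives
\[
\sum_se^{-\gamma_1(t-s)}\le\Big(\sum_se^{-(t-s)}\Big)^{\gamma}
\Big(\sum_se^{-\gamma(t-s)}\Big)^{1-\gamma}\le Cr^{1-\gamma}.
\]
The huge cells of the window contain at most $2r$ spikes. Therefore
$\|Q_1\|\le C\eps r^{2-\gamma}\to0$.
\end{proof}

\subsection{Construction of an optimal burst}

\begin{lemma}\label{lem:burst}
Consider~\eqref{eq:model} in regime \textup{(E)} or \textup{(I)}. Fix $i\in\cI$,
$u>0$ and $0<\rho<R$. Uniformly over $w_0\in[\rho,R]$ and
$x_0+|z_1|+|z_2|\le\ell$, the following has probability at least
$\exp(-(\sqrt u+o(1))a_\eps)$. At a deterministic time $s_\eps\le3\ell^2$, the fast
state is $o(1)$ and $W(s_\eps)=w_0+B_iu+o(1)$. Until then, $W$ stays within $o(1)$
of the segment between $w_0$ and $w_0+B_iu$.
\end{lemma}

\begin{proof}
Let $h=1/\ln\ell$. We prescribe five consecutive phases, with no other spikes than
those listed:
\begin{enumerate}
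\item a silence of length $\ell^2$;
\item $k_1$ presynaptic spikes during a time $h$;
\item $m$ postsynaptic spikes during a time $h$;
\item $k_2$ presynaptic spikes during a time $h$;
\item a silence of length $\ell^2$.
\end{enumerate}
In regime (E), take $k=\lceil\sqrt u\,a_\eps/\ell\rceil$ and
$m=\lceil\sqrt u\,a_\eps/(2\ln\ell)\rceil$. Set $(k_1,k_2)=(k,0)$ if $i=1$, and
$(k_1,k_2)=(\lceil hk\rceil,k)$ if $i=2$. In regime (I), where $i=2$, take
$k=m=\lceil\sqrt{u/\eps}\,\rceil$ and $(k_1,k_2)=(0,k)$. In all cases
$\eps km\to u$.

There are $km$ pairs of type $i$. They are all active and have mass $1-O(h)$. There
are $o(km)$ pairs of the other type, and the fast state is $o(1)$ after each
silence. This gives the stated behavior of the trajectory.

Along this scenario $W$ is bounded and the integral of $X$ is $O(k)$. Forbidding
the unwanted spikes therefore costs a factor $e^{-O(k)}$. Given the past and the
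absence of presynaptic spikes, the number of postsynaptic spikes in phase~(3) is
Poisson with mean $\mu=O(k)$. In regime (E), $\mu\ge chk_1\ge ch^2k$ for some $c>0$,
because $W\ge\rho/2$ in phase~(2). In regime (I), $\mu\ge\nu h/2$, because
$X=o(1)$. A Poisson variable with mean $\mu$ equals $j$ with probability at least
$e^{-\mu}(\mu/j)^j$. The scenario thus has probability at least $e^{-q}$, where
\[
q=(k_1+k_2)\ln\frac{k}{\lambda h}+m\ln\frac m{\mu_0}+O(k)
\]
and $\mu_0$ is the above lower bound on $\mu$. We have $k=o(a_\eps)$, and the first
term is equivalent to $k\ell/2\sim\sqrt u\,a_\eps/2$. In regime (E), $m/\mu_0$ is of
order $\ell\ln\ell$. In regime (I), $\ln(m/\mu_0)\sim\ell/2$. In both cases the
second term is equivalent to $\sqrt u\,a_\eps/2$.
\end{proof}

\section{Proofs}

Unless stated otherwise, times are now on the scale of $W_\eps$.

\subsection{Averaging principle}\label{app:global}

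\begin{proof}[Proof of Theorem~\ref{th:global}]
By Lemma~\ref{lem:drift}, Equation~\eqref{eq:ode} has a unique global solution.
Take $R>0$ larger than $\delta+\sup_{[0,T]}w$ for all the initial states
considered. Let $\pi$ be the projection on $[0,R]$ and $t_0=0$. For the clipped
system, \eqref{eq:dec} and Gr\"onwall's lemma give
\[
\sup_{t\le T}|W_\eps(t)-w(t)|\le C\big(\|Q_1+Q_2\|+\|\cE\|\big).
\]
By Proposition~\ref{prop:dec}, this is at most $\delta$ outside an event of
probability $e^{-ca_\eps}$. In that case the clipped system coincides
with~\eqref{eq:model} on $[0,T]$.
\end{proof}

\subsection{Large deviations}\label{app:ldp}

\begin{proof}[Proof of Theorem~\ref{th:ldp}]
The function $\Psi$ is lower semicontinuous and subadditive, and
$|y|\le B\Psi(y)^2$ when $\Psi(y)<\infty$. By the linear growth of $f$, the set
$\{I\le x\}$ is uniformly bounded. By Gr\"onwall's lemma, among uniformly bounded
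paths, $\phi$ is a Lipschitz function of its \emph{forcing}
$\phi-\int_0^\cdot f(\phi(s))\diff s$, both for the $L^1$ norm and for the uniform
norm.

\emph{Level sets.} Take a sequence in $\{I\le x\}$, and order the jumps of each
path by decreasing cost. The $k$th jump has size at most $Bx^2/k^2$. Along a
subsequence, its time and its size converge for every $k$. The forcings, and hence
the paths, then converge in $L^1$. By Fatou's lemma and subadditivity, the limit is
in $\{I\le x\}$.

\emph{Upper bound.} Fix $x>0$ and $\eta\in(0,1)$. Let $\pi$ be the projection on
$[\rho,R]$ and $t_0=0$. Consider the event on which $\cG$ holds,
$\sum_k\sqrt{u_k}<x$, $\|\cE\|\le\eta$, and $\|Q_i\|\le\eta$ for $i\notin\cI$. By
Proposition~\ref{prop:dec}, its complement has probability at most
$e^{-(x+o(1))a_\eps}$. On this event, the linear growth of $f$ bounds the clipped
weight by a constant independent of $R$, and we take $R$ larger than this constant.
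If in addition the original weight stays in $[\rho,+\infty)$ on $[0,T]$, the two
systems coincide there.

Let $y_k$ be the increment of $\sum_{i\in\cI}B_iQ_i$ on $\Sigma_k$, so that
$\Psi(y_k)\le\sqrt{u_k}$. Let $\phi$ follow~\eqref{eq:ode}, with a jump $y_k$ at the
left endpoint of each interval $\eps\Sigma_k$. Then $I(\phi)\le x$. These intervals
have total length $o(1)$, so $\|W_\eps-\phi\|_{L^1}\le C\eta+o(1)$.

If $x$ is smaller than the infimum of $I$ on the closed set
$F\cap\{\phi\ge\rho\text{ a.e.}\}$, this set is at a positive distance from the
compact set $\{I\le x\}$. Taking $\eta$ small gives the upper bound.

\emph{Lower bound.} Let $\phi\in O$ with $I(\phi)<\infty$ and $\inf\phi>\rho$.
Keeping only a large finite number of its jumps changes $\phi$ by a uniformly small
amount and does not increase $I$. We may thus assume that $\phi$ has finitely many
jumps. Write them as $B_{i_k}u_k$, with $i_k\in\cI$ and $\sum_k\sqrt{u_k}=I(\phi)$.

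Using the Markov property, apply Theorem~\ref{th:global} between the jump times and
Lemma~\ref{lem:burst} at these times. Each step of the first kind succeeds with
probability tending to $1$ and, by tightness, ends with a fast state of size at
most $\ell$ with probability tending to $1$. The burst at the $k$th jump has
conditional probability at least $\exp(-(\sqrt{u_k}+o(1))a_\eps)$. If all steps
succeed with a small enough tolerance, then $W_\eps\in O$ and
$\inf_{[0,T]}W_\eps>\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Take $\pi$ as in Appendix~\ref{app:global}. Until $|W_\eps-w|$ first exceeds
$\delta$, the weight stays in the region where $f$ is affine. Variation of
constants in~\eqref{eq:dec} shows that, if this happens by time $T$, then
\[
\delta\le Be^{A_1^+T}\|Q_1+Q_2\|+C\|\cE\|.
\]
Proposition~\ref{prop:dec}(b) gives the upper bound.

For the lower bound, choose $i$ with $|B_i|=B$, and $u$ with
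$\delta<Bue^{A_1^+T}<\min_{[0,T]}w$. Apply Lemma~\ref{lem:burst} at time $0$. If
$A_1\le0$, the error exceeds $\delta$ at the end of the burst. If $A_1>0$, the
solution of~\eqref{eq:ode} started from $w_0+B_iu$ is $w(t)+B_iue^{A_1t}$ on
$[0,T]$. By Theorem~\ref{th:global}, the error then exceeds $\delta$ at time $T$
with conditional probability tending to $1$. Finally, let $u$ decrease to
$\delta e^{-A_1^+T}/B$.
\end{proof}

\subsection{Exponential moments for nearest neighbor schemes}\label{app:Lambda}

\begin{proof}[Proof of Proposition~\ref{prop:Lambda}]
We use Appendix~\ref{app:estimates} with $\pi\equiv v\in[0,R]$, $t_0=0$, $T=1$,
$\eps=1/n$ and a null initial fast state. Times are on the scale of the neurons,
and $W-w_0=\eps U^v$.

\emph{Convergence.} Let $|\theta|\le\theta_0$. Both $U^v(n)$ and $\hat U(n)$ are
bounded in absolute value by $CH_0$. By~\eqref{eq:HL} and Jensen's inequality, each
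of these two variables $U$ satisfies $\E e^{2\theta U}\le e^{C'n}$ and
$\E e^{\theta U}\ge e^{-C'n}$, with $C'$ independent of $J$. Apply
Lemma~\ref{lem:L} with $\kappa=3C'$, and the Cauchy--Schwarz inequality on the
exceptional event. For $J$ large,
\[
\big|\ln\E e^{\theta U^v(n)}-\ln\E e^{\theta\hat U(n)}\big|\le\theta_0\eta n+\ln2 .
\]
The $\xi_m$ are i.i.d.\ here, so
$\limsup_n\sup_{v,\theta}|\Lambda_n-\Lambda_J|\le\theta_0\eta$. The sequence
$(\Lambda_n)$ is therefore uniformly Cauchy on compact sets.

For a given $v$, almost surely, the spike trains on $(0,n]$ are unchanged by a
small enough change of $v$. By dominated convergence, $\Lambda_n$ is continuous,
and so is $\Lambda$. The function $\Lambda(v,\cdot)$ is convex and vanishes at $0$.

\emph{Behavior near $0$.} Jensen's inequality and Lemma~\ref{lem:drift} give
$\Lambda(v,\theta)\ge\theta f(v)$. If $f(v)<0$, Proposition~\ref{prop:dec}(a) gives
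$\P(U^v(n)>nf(v)/2)\le e^{-cn}$. By~\eqref{eq:HL} and Jensen's inequality,
$\E e^{\theta H_0}\le e^{C\theta n}$ for $\theta\in[0,1]$. Hence, for small
$\theta>0$,
\[
\E e^{\theta U^v(n)}\le e^{\theta nf(v)/2}+e^{-cn/2+C\theta n},
\]
so that $\Lambda(v,\theta)<0$. The case $f(v)>0$ is symmetric.

\emph{Behavior at infinity.} Let $v\in[w_-,w_+]$. If $v=0$, then $\nu>0$, because
$f(0)>0$. Take integers $2\le d<P$. Require that, for $0\le j<k$, the interval
$(jP,(j+1)P]$ contains exactly two spikes: a presynaptic one in $(jP,jP+1]$ and a
postsynaptic one in $(jP+d,jP+d+1]$. On this last interval,
$ve^{-d-1}\le X\le2ve^{1-d}$. For $d$ large enough, the event therefore has
probability at least $q^k$, for some $q=q(v,d,P)>0$.

On this event, the active pairs are the pairs of consecutive spikes. If $d$ is
fixed and $P$ is large, the pairs of type $1$ dominate, and
$\operatorname{sgn}(B_1)U^v(kP)\ge ck$ with $c>0$. If $d=P-1$ and $P$ is large, then
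$\operatorname{sgn}(B_2)U^v(kP)\ge ck$ for large $k$. Since $B_1B_2<0$, we conclude
that $\Lambda(v,\theta)\to+\infty$ as $\theta\to\pm\infty$.

\emph{The root.} Convexity now gives the existence, the uniqueness and the sign of
$\vartheta(v)$. It also shows that $\Lambda(v,\cdot)$ is negative strictly between
$0$ and $\vartheta(v)$, and positive outside the closed interval with these
endpoints. Since $\Lambda$ is continuous, so is $\vartheta$. By compactness and
convexity, there is $\bar\theta>0$ such that $\Lambda(v,\theta)>0$ for all
$v\in[w_-,w_+]$ and $|\theta|\ge\bar\theta$. In particular
$|\vartheta|<\bar\theta$.
\end{proof}

\subsection{Exit times}\label{app:exit}

We prove Theorem~\ref{th:exit}. Let $\pi$ be the projection on $[w_-,w_+]$, so that
the clipped system coincides with~\eqref{eq:model} on $[0,\tau_\eps]$. In regime
(L), for a window and a bounded continuous function $p$, we will use the martingale
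\[
\cM_j=\exp\sum_{m<j}\Big(\zeta_m-J\Lambda_J\big(\pi(W(t_m)),p(W(t_m))\big)\Big),
\qquad\zeta_m=p(W(t_m))\xi_m .
\]

\begin{proof}[Lower bound on $\tau_\eps$]
We treat the exit through $w_+$, the other side being symmetric. Fix
$v\in(w_*,w_+)$. By Theorem~\ref{th:global}, with probability tending to $1$,
$W_\eps$ visits $(-\infty,v]$ before $\tau_\eps$. Assume that it does, and that
$W_\eps(\tau_\eps)\ge w_+$. Let $\sigma=\sup\{t<\tau_\eps:W_\eps(t)\le v\}$.

Let $G$ be increasing, $c>0$, and $T$ such that $cT\ge G(w_+)-G(v)$. Set
$s=\max(\sigma,\tau_\eps-T)$. Then $W_\eps\in[v,w_+]$ on $[s,\tau_\eps)$, and, for
either value of $s$,
\begin{equation}\label{eq:cross}
G(W_\eps(\tau_\eps))-G(W_\eps(s-))+c(\tau_\eps-s)\ge G(w_+)-G(v).
\end{equation}
The interval $[s,\tau_\eps]$ lies in a window $(jT,(j+2)T]$. If
$\tau_\eps\le e^{xa_\eps}$, there are $O(e^{xa_\eps})$ possible values of $j$. We
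bound the probability of~\eqref{eq:cross} for a given window.

\emph{Regimes} (E) \emph{and} (I). Take $G(y)=y$ and $c=\min_{[v,w_+]}|f|$, and let
$B_i$ be the positive amplitude. By~\eqref{eq:dec}, the left-hand side
of~\eqref{eq:cross} is at most $B_i\|Q_i\|+2\|\cE\|$. Apply
Proposition~\ref{prop:dec}(b), sum over the windows, and take $v$ close to $w_*$.
We obtain
\begin{equation}\label{eq:side}
\lim_{\eps\to0}\P\big(\tau_\eps\le e^{xa_\eps},\ W_\eps(\tau_\eps)\ge w_+\big)=0
\end{equation}
for all $x<\sqrt{(w_+-w_*)/B_i}$. If $i\notin\cI$ and $w_->0$, then~\eqref{eq:side}
holds for all $x$, by Proposition~\ref{prop:dec}(c). So, when $w_->0$, it holds for
all $x<V(w_+)$. When $w_-=0$, bound $\tau_\eps$ from below by the exit time from
$(\rho,w_+)$ and let $\rho\to0$.

\emph{Regime} (L). Let $\eta\in(0,1)$. Take $p=(1-\eta)\vartheta$ on $[v,w_+]$,
extended continuously by constants, and let $G$ be a primitive of $p$. There is
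$c>0$ such that $\Lambda_J(y,p(y))\le-c$ on $[v,w_+]$ for all large $J$. Apply
Lemma~\ref{lem:L} with $\kappa>V(w_+)$. Outside its exceptional event,
\eqref{eq:cross} implies that, for some $j\le j'$,
\[
\eps\ln(\cM_{j'}/\cM_j)\ge G(w_+)-G(v)-2\eta .
\]
There are $O(\eps^{-2})$ such ratios in a window, and each has mean $1$. By Markov's
inequality, \eqref{eq:side} holds for
$x<(1-\eta)\int_v^{w_+}\vartheta(y)\diff y-2\eta$. It therefore holds for all
$x<V(w_+)$.
\end{proof}

\begin{proof}[Upper bound on $\tau_\eps$ in regimes \textup{(E)} and \textup{(I)}]
Since $\cI\ne\emptyset$ and $B_1B_2<0$, the number $V_*=\min(V(w_-),V(w_+))$ is
finite and positive. For some $i\in\cI$, $w_*+B_iV_*^2$ is an endpoint of
$[w_-,w_+]$. Take $u>V_*^2$, and $\eta\in(0,w_*)$ such that
$y+B_iu\notin[w_-,w_+]$ whenever $|y-w_*|\le\eta$. Choose $T$ such that every
solution of~\eqref{eq:ode} started in $[w_-,w_+]$ is within $\eta/2$ of $w_*$ at
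time $T$.

Call $j\ge1$ \emph{good} if $|W_\eps(jT)-w_*|\le\eta$ and $X+|Z_1|+|Z_2|\le\ell$ at
the same instant. Apply Proposition~\ref{prop:dec} on the window $((j-1)T,jT]$.
With Gr\"onwall's lemma and the tightness of the fast state, it shows that
$\P(\tau_\eps>jT,\ j\text{ not good})\to0$, uniformly in $j$.

If $\tau_\eps>jT$ and $j$ is good, Lemma~\ref{lem:burst} gives an exit before
$(j+1)T$ with conditional probability at least
$q_\eps=\exp(-(\sqrt u+o(1))a_\eps)$. For every integer $N$,
\[
1\ge\sum_{j=1}^N\P\big(jT<\tau_\eps\le(j+1)T\big)
\ge Nq_\eps\big(\P(\tau_\eps>NT)-o(1)\big).
\]
With $N=\lceil e^{xa_\eps}\rceil$ and $x>\sqrt u$, we get
$\P(\tau_\eps>NT)\to0$. Finally, let $u$ decrease to $V_*^2$.
\end{proof}

\begin{proof}[Upper bound on $\tau_\eps$ in regime \textup{(L)}]
We prove the bound $V(w_+)$ by an exponential change of measure. The bound $V(w_-)$
is obtained in the same way, with a negative function $p$.

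Fix $\eta>0$. Since $\vartheta$ is bounded, there is a continuous function $p>0$ on
$[w_-,w_+]$ such that $p>\vartheta$ on $(w_*,w_+]$, $p(w_*)\ge\bar\theta$, and
$\int_{w_-}^{w_+}p\le V(w_+)+\eta$. Then $\Lambda(y,p(y))>0$ on $[w_-,w_+]$. Hence
there is $c>0$ such that $\Lambda_J(y,p(y))\ge c$ on this interval for all large
$J$. Extend $p$ to $\R$ as $p\circ\pi$, and let $G$ be a primitive. Set
$x=G(w_+)-G(w_-)+2\eta$ and $T=(x+1)/c$. Fix $J$ by Lemma~\ref{lem:L}, with
$\kappa=x+3\eta$.

On a given window, let $\mu$ be the first $j$ such that $\eps\sum_{m<j}\zeta_m\ge x$.
Let $\tilde\P$ have density $\cM_{\lfloor n/J\rfloor}$ with respect to $\P$. By
convexity of the log-Laplace transform,
\[
\tilde\E(\zeta_m\mid\cF_{t_m})\ge\ln\E(e^{\zeta_m}\mid\cF_{t_m})\ge cJ,
\]
and $\tilde\E(\zeta_m^2\mid\cF_{t_m})$ is bounded by a constant. By Chebyshev's
inequality, the event $\{\mu\le n/J,\ \eps\max_{m<\mu}|\zeta_m|\le\eta\}$ has
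$\tilde\P$-probability at least $1/2$ given $\cF_{t_0}$. On this event
$\cM_\mu\le e^{(x+\eta)/\eps}$. Therefore
\[
\P(\mu\le n/J\mid\cF_{t_0})\ge\tfrac12e^{-(x+\eta)/\eps}.
\]

Consider $N=\lceil e^{(x+2\eta)/\eps}\rceil$ consecutive disjoint windows. With
probability tending to $1$, \eqref{eq:chain} holds on all of them and
$\mu\le n/J$ on at least one of them. On that window, $G(W)$ increases by at least
$x-\eta>G(w_+)-G(w_-)$, so $W$ cannot remain in $(w_-,w_+)$. Hence
$\tau_\eps\le N(T+1)$ with probability tending to $1$. Since
$x+2\eta\le V(w_+)+5\eta$, the proof is complete.
\end{proof}

\subsection{Time of validity and pruning time}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
For small $\delta>0$, let $V_\delta=\min(V(w_*-\delta),V(w_*+\delta))$. This number
is positive and tends to $0$ with $\delta$. Choose $T$ such that
$|w(t)-w_*|\le\delta/4$ for $t\ge T$. By Theorem~\ref{th:global}, with probability
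tending to $1$, $|W_\eps-w|\le\delta/4$ on $[0,T]$. The fast state at that time is
tight.

Let $\tau$ be the first time after $T$ at which $|W_\eps-w_*|\ge\delta$. By the
Markov property and Theorem~\ref{th:exit}, $(\ln\tau)/a_\eps\to V_\delta$ in
probability. The error $|W_\eps-w|$ is at most $2\delta$ on $[T,\tau)$, and at least
$\delta/2$ at time $\tau$.

If $\ln T_\eps=o(a_\eps)$, then $\P(\tau>T_\eps)\to1$ for every $\delta$. Otherwise
$\ln T_\eps\ge ca_\eps$ along a sequence, for some $c>0$. Along this sequence,
$\P(\tau\le T_\eps)\to1$ as soon as $V_\delta<c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pruning}]
At an excitatory synapse, $A_1<0<A_0$ implies $B_1<0$, so that
$V(0)=\sqrt{w_*/|B_1|}$. At an inhibitory synapse with $B_2<0$, we have
$V(0)=\sqrt{w_*/|B_2|}$. Take $w_-=0$, and $w_+$ such that
$\sqrt{(w_+-w_*)/B}>V(0)$. Theorem~\ref{th:exit} gives
$(\ln\tau_\eps)/a_\eps\to V(0)$. By~\eqref{eq:side}, the probability of an exit
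through $w_+$ tends to $0$. Hence $\P(\tau_\eps^0=\tau_\eps)\to1$.
\end{proof}

\end{document}
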